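# Fitting Noise with Orthogonal Matching Pursuit: The Exact Generalization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal matching pursuit (OMP) is the standard greedy method for sparse linear regression. With $n$ observations and $p>n$ features, it interpolates the training data after $n$ steps. Its generalization error on pure noise is known to be at least of order $\sigma^2/\log(p/n)$, a rate that basis pursuit attains. Whether the error of OMP vanishes, stays bounded or diverges has remained open. We settle this for isotropic Gaussian features. For all $n\le p$, the expected error is at least $\sigma^2(1+\sqrt{2\log p/n})^{-2}$. If $p/n\to\infty$ and $\log p=o(n)$, the error converges to exactly $\sigma^2$. If $p/n\to\gamma\in(1,\infty)$, we determine the limiting training and generalization errors along the whole OMP path, in terms of a free boundary problem for the Ornstein–Uhlenbeck process. The limit at interpolation is finite for every $\gamma>1$, although OMP solves a square linear system there. The limits also hold with a recoverable sparse signal.

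**Index Terms:** Orthogonal matching pursuit, generalization error, interpolation, high-dimensional asymptotics, first-passage problems.

## I. Introduction

Greedy selection is one of the two classical approaches to sparse regression, the other being $\ell_1$ minimization. Its best-known form is OMP [1], which repeatedly adds the feature most correlated with the residual and refits by least squares. Guarantees for OMP concern runs that stop after few steps compared with the sample size [2]–[4]. In this article, we study runs of any length, up to the point where the training error is zero.

For other estimators this range is well understood. Least squares on $k$ features chosen in advance has an error that diverges as $k/n\to1$, which is the peak of the double descent curve [5]. Exact limits under $p/n\to\gamma$ are known for the minimum $\ell_2$-norm interpolator [6], the Lasso [7] and basis pursuit [8]. These estimators solve convex problems, and the analyses rely on that fact.

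Muthukumar, Vodrahalli, Subramanian and Sahai [9] studied the two standard sparse interpolators, basis pursuit and OMP run to completion. They showed that both have an error of order at least $\sigma^2/\log(p/n)$ on pure noise; see also [10]. Wang, Donhauser and Yang [11] proved that this rate is exact for basis pursuit, which is therefore consistent. A recent study of boosting [12] also concerns the basis pursuit solution. For OMP, to our knowledge, neither a better lower bound nor any upper bound is known, and there is no counterpart of the exact limits in [6]–[8].

Our main contributions are as follows:

- We prove a finite-sample lower bound of the order of the noise variance. Hence the bound of [9] is not tight for OMP, and OMP interpolation is inconsistent.
- We show that the error converges to exactly $\sigma^2$ when $p/n\to\infty$ and $\log p=o(n)$.
- We determine the limiting errors after $\alpha n$ steps when $p/n\to\gamma\in(1,\infty)$, for every $\alpha\in(0,1]$. The generalization error does not diverge at $\alpha=1$.

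Several ingredients have precedents. Fletcher and Rangan [4] observed that the correlations of an independent Gaussian column with successive OMP residuals are samples of a Brownian motion. Gaussian vectors conditioned on the polytope created by a greedy rule appear in the analysis of partial pivoting [13]. We also use Tukey's statistically equivalent blocks [14] and Anulova's compactness argument for barriers [15]. Related limits for particle systems with a prescribed removal rate appear in [16], [17]. In our problem the rate depends on the boundary, and the error also depends on the inverse of the selected matrix.

Sections II and III give the setting and the algorithm. Section IV presents finite-sample results. Sections V and VI treat the two asymptotic regimes, and Section VII adds a signal. Sections VIII and IX discuss the results and conclude. The proofs are in Section X.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The principal submatrix of $B$ on an index set $I$ is $B_{II}$. The standard Gaussian tail function is $\bar\Phi$. We write w.h.p. for "with probability tending to one".

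## II. Problem Statement

The observations follow the model
$$y=Ax+w,\tag{1}$$
where $A=[a_1,\dots,a_p]\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1)$ entries and $p\ge n$. The noise $w\sim\mathcal N(0,\sigma^2I_n)$ is independent of $A$, and $\sigma>0$ is fixed. With a new regressor $a\sim\mathcal N(0,I_p)$, the generalization and training errors of an estimate $\hat x$ are
$$\kappa(\hat x)=\mathbb E_a(a^{\mathsf T}\hat x-a^{\mathsf T}x)^2=\|\hat x-x\|^2,\qquad \rho(\hat x)=\tfrac1n\|y-A\hat x\|^2.\tag{2}$$
To isolate the cost of fitting noise, we take $x=0$ in Sections III–VI.

## III. Greedy Solution Approach

**Algorithm 1 (OMP).** Set $r_1=y$. For $t=1,\dots,n$:

1. Select $j_t=\arg\max_j|a_j^{\mathsf T}r_t|$.
2. Let $\hat x^t$ be the least-squares estimate supported on $\{j_1,\dots,j_t\}$.
3. Set $r_{t+1}=y-A\hat x^t$.

Almost surely there are no ties, the selected indices are distinct, and $r_{n+1}=0$.

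Let $\tilde a_t=\pm a_{j_t}$, with the sign chosen so that $\tilde a_t^{\mathsf T}r_t>0$. Take the QR factorization $[\tilde a_1,\dots,\tilde a_n]=QR$, with $D_t=R_{tt}>0$ and $D=\operatorname{diag}(D_t)$. Let $q_t$ be the columns of $Q$ and let $\theta=Q^{\mathsf T}y$, so that $r_t=\sum_{l\ge t}\theta_lq_l$. Define
$$v_t=\|r_t\|^2,\qquad s_t=\log\frac{v_1}{v_t},\qquad h_t=\tilde a_t^{\mathsf T}r_t=\theta_tD_t,\qquad b_t=\frac{h_t}{\sqrt{v_t}}.\tag{3}$$
For $i\le t$, the greedy rule gives
$$g_{it}:=\tilde a_t^{\mathsf T}r_i=\sum_{l=i}^t\theta_lR_{lt},\qquad |g_{it}|\le h_i.\tag{4}$$
Up to signs and order, the nonzero entries of $\hat x^k$ are those of
$$\beta^k=R^{-1}(\theta_1,\dots,\theta_k,0,\dots,0)^{\mathsf T}.\tag{5}$$
Hence $\kappa(\hat x^k)=\|\beta^k\|^2$ and $\rho(\hat x^k)=v_{k+1}/n$.

## IV. Generalization Error with OMP

The matrix $R$ results from $n$ adaptive choices. Its law becomes simple after conditioning on $\mathcal S=\sigma(\theta,D)$. We write $\mathbb E_{\mathcal S}$ for the conditional expectation.

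**Lemma 1.** *The following hold conditionally on $\mathcal S$.*

*(i) The columns of $R$ are independent. The vector $(R_{it})_{i<t}$ is standard Gaussian conditioned on the convex set $\{|g_{it}|\le h_i\ \forall i<t\}$.*

*(ii) $\mathbb E_{\mathcal S}R=D(I-B)$, where $B$ is strictly upper triangular, $B_{it}=\theta_i\Lambda_{it}/D_i$ for $i<t$, and*
$$0\le\Lambda_{1t}\le\dots\le\Lambda_{t-1,t},\qquad (v_i-v_t)\Lambda_{it}\le h_t-\mathbb E_{\mathcal S}g_{it}\le h_t.\tag{6}$$

*(iii) Let $G=(I-B)^{-1}D^{-1}$, and let $N_t$ be column $t$ of $R-\mathbb E_{\mathcal S}R$. If $z$ is $\mathcal S$-measurable and $\beta=R^{-1}z$, then*
$$\beta=Gz-\sum_t\beta_tGN_t.\tag{7}$$
*Here $\beta_t$ depends only on $\mathcal S$ and $N_{t+1},\dots,N_n$. Thus the summands are martingale differences in decreasing order of $t$.*

Proof: See Section X-B.

The entries of $B$ are nonnegative. On average, later steps therefore enlarge the coefficients of earlier ones. This gives our first main result.

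**Theorem 1.** *For all $n\le p$,*
$$\mathbb E\,\kappa(\hat x^n)\ \ge\ \frac{\sigma^2}{\big(1+\sqrt{2\log p/n}\,\big)^2}.\tag{8}$$

Proof: By Lemma 1, $\mathbb E_{\mathcal S}\beta^n=\sum_{l\ge0}B^lD^{-1}\theta\ge D^{-1}\theta>0$ entrywise. Since $D_t\le\|a_{j_t}\|$,
$$\mathbb E\|\beta^n\|^2\ge\mathbb E\sum_t\frac{\theta_t^2}{D_t^2}\ge\mathbb E\frac{\|y\|^2}{\max_j\|a_j\|^2}\ge\frac{n\sigma^2}{(\mathbb E\max_j\|a_j\|)^2}.$$
The last step uses independence and Jensen's inequality. Gaussian concentration gives $\mathbb E\max_j\|a_j\|\le\sqrt n+\sqrt{2\log p}$. ∎

For exact limits we also need the law of $(\theta,D)$. Let $Z,Z_1,Z_2,\dots$ be independent stationary Ornstein–Uhlenbeck (OU) processes with covariance $e^{-|s-s'|/2}$. Independently, let $\chi_t^2$ be independent chi-squared variables with $n-t$ degrees of freedom.

**Lemma 2.** *Set $s_1=0$. At step $t$, let $j_t$ maximize $|Z_j(s_t)|$ over the indices not yet selected, and set*
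$$b_t=|Z_{j_t}(s_t)|,\qquad D_t^2=b_t^2+\chi_t^2,\qquad s_{t+1}=s_t+\log(D_t^2/\chi_t^2).\tag{9}$$
*Given $y$, these variables and the values $Z_j(s_t)$, for $j\notin\{j_1,\dots,j_{t-1}\}$, have the same joint law as the corresponding OMP variables and the correlations $a_j^{\mathsf T}r_t/\|r_t\|$.*

Proof: See Section X-C.

## V. Highly Overparameterized Regime

**Theorem 2.** *Let $p/n\to\infty$ and $\log p=o(n)$. For every sequence $k=k_n\le n$,*
$$\kappa(\hat x^k)+\rho(\hat x^k)\to\sigma^2\quad\text{in probability}.\tag{10}$$
*In particular, $\kappa(\hat x^n)\to\sigma^2$.*

Proof: See Section X-E.

**Remark 1.** *By (10), any reduction in training error reappears in full as generalization error. When $p=n^c$ with $c>1$, OMP and basis pursuit both interpolate with $n$ nonzero coefficients. Their errors converge to $\sigma^2$ and, by [11], to $0$, respectively.*

## VI. Proportional Regime

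Fix $\gamma\in(1,\infty)$. For a lower semicontinuous $b:[0,\infty)\to(0,\infty]$, let
$$\tau=\inf\{s\ge0:|Z(s)|\ge b(s)\}.$$
We call $b$ *admissible* if it is finite almost everywhere and
$$\alpha(s):=\gamma\,\mathbb P(\tau\le s)=1-\exp\Big(-\int_0^s\frac{du}{b(u)^2}\Big)\qquad\forall s\ge0.\tag{11}$$
Here $\alpha(s)n$ will be the number of steps that reduce the training error by the factor $e^{-s}$.

For $S<\infty$, consider the linear equation in $f\in L^2([0,S],d\alpha)$
$$\gamma\,\mathbb E\big[f(\tau)\operatorname{sgn}(Z(\tau))\,Z(s)\,;\ s<\tau\le S\big]=e^{-s/2}-e^{s/2-S},\qquad 0\le s\le S.\tag{12}$$

**Theorem 3.** *Let $p/n\to\gamma\in(1,\infty)$.*

*(i) An admissible boundary exists. It is unique almost everywhere, and $\tau$ is unique almost surely. The function $\alpha$ is an increasing bijection from $[0,\infty)$ onto $[0,1)$.*

*(ii) For every $S\in(0,\infty)$, (12) has a unique solution $f_S$. If $k/n\to\alpha(S)$, then in probability*
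$$\rho(\hat x^k)\to\sigma^2e^{-S},\qquad \kappa(\hat x^k)\to\sigma^2\mathcal E_\gamma(S),\qquad \mathcal E_\gamma(S):=\int_0^S\frac{f_S(s)^2}{b(s)^2}\,ds.\tag{13}$$

*(iii) The limit $\mathcal E_\gamma(\infty)=\lim_{S\to\infty}\mathcal E_\gamma(S)$ exists, and*
$$1<\int_0^\infty\frac{e^{-s}\,ds}{(1-\alpha(s))^2}\le\mathcal E_\gamma(\infty)<\infty.\tag{14}$$
*If $k/n\to1$, in particular if $k=n$, then $\kappa(\hat x^k)\to\sigma^2\mathcal E_\gamma(\infty)$ in probability. Moreover, $\mathcal E_\gamma(\infty)\to1$ as $\gamma\to\infty$.*

Proof: See Section X-F.

**Remark 2.** *Least squares on $\alpha n$ features chosen in advance has limiting error $\sigma^2\alpha/(1-\alpha)$ [5]. By (14), greedy selection removes this divergence for every $\gamma>1$, however close to one.*

**Remark 3.** *The degrees of freedom of the fit, $\sigma^{-2}\mathbb E[y^{\mathsf T}A\hat x^k]$, equal $n(1-e^{-S})+o(n)$. Thus Theorem 3 also gives the cost of model search in the sense of [18], for OMP under the null model.*

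## VII. Sparse Signals

**Corollary 1.** *Let $x$ have support $T$, with $|T|\log p=o(n)$ and $\min_{j\in T}|x_j|\sqrt{n/\log p}\to\infty$. Then the limits in Theorems 2 and 3 hold for $k\ge|T|$.*

Proof: See Section X-G.

## VIII. Discussions

In the setting of Corollary 1, OMP stopped after $|T|$ steps is consistent. Continuing to interpolation asymptotically at least doubles the prediction error $\sigma^2+\kappa$. Unlike for basis pursuit, additional features do not substitute for a stopping rule.

The error nevertheless stays bounded. When $m$ steps remain, the proof shows that the inverse of the selected matrix amplifies the remaining residual by at most a power of $n/m$. Meanwhile that residual has shrunk by a factor $\exp(-c\log^2(n/m))$.

Our results concern isotropic Gaussian features and the selection rule of Algorithm 1. They do not cover correlated features, the renormalized rule of forward stepwise regression, or signals with coefficients below the detection level. Theorem 3 characterizes its limit uniquely, but not in closed form.

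## IX. Conclusions

We have determined the limiting generalization error that OMP incurs by fitting noise, up to and including interpolation. At interpolation, the error is finite and larger than $\sigma^2$ for every aspect ratio $\gamma\in(1,\infty)$. It equals $\sigma^2$ in the highly overparameterized limit. Exact limits for dense signals remain open.

## X. Appendix

### A. Preliminaries

We use the following standard facts.

(a) If $X$ is standard Gaussian conditioned on a convex set, then $\operatorname{Var}F(X)\le\mathbb E\|\nabla F(X)\|^2$ [19]. In particular, $\operatorname{Cov}X\preceq I$.

(b) Let $U$ be the almost surely finite supremum of a separable centered Gaussian process with variances at most one. Then $\mathbb EU<\infty$ and $\mathbb P(U>\mathbb EU+u)\le e^{-u^2/2}$ [20].

(c) A square-integrable martingale $M$ started at zero, with predictable quadratic variation $\langle M\rangle$, satisfies $\mathbb E|M|\le3\,\mathbb E\langle M\rangle^{1/2}$ (Lenglart's inequality).

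(d) Every sequence of closed subsets of $\mathbb R^2$ has a subsequence with a Kuratowski limit. This is a closed set that contains all cluster points of sequences drawn from the sets, and each of its points is the limit of such a sequence [21].

In Sections X-D to X-F, we assume $p/n\to\gamma\in(1,\infty]$ and $\log p=o(n)$. We condition on $y$ and rescale so that $\|y\|^2=n$. This suffices because both errors scale with $\|y\|^2/n\to\sigma^2$.

By (3) and (4), $R$ is a function of the variables in Lemma 2, so we work with the OU processes. Let $\tilde Z_t=\pm Z_{j_t}$, with $\tilde Z_t(s_t)=b_t$. Then $g_{it}=\sqrt{v_i}\,\tilde Z_t(s_i)$. The constants $c,C>0$ may depend on $\gamma$.

### B. Proof of Lemma 1

(i) Fix an ordered list of $n$ distinct signed columns and take its QR factorization. By the Bartlett decomposition and rotation invariance, the entries of $R$ above the diagonal and the $Q$-coordinates of the other columns are i.i.d. $\mathcal N(0,1)$. They are independent of $(\theta,D)$.

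OMP selects this list exactly when all $\theta_i>0$ and $|\sum_{l\ge i}\theta_lq_l^{\mathsf T}a_j|\le\theta_iD_i$ for all $i,j$. Given $(\theta,D)$, this is a separate constraint on each column. The resulting product law is the one claimed, and it does not depend on the list.

(ii) Fix $t$ and write $g_i=g_{it}$, so that $g_t=h_t>0$. The vector $(g_1,\dots,g_{t-1})$ has density proportional to
$$\exp\Big(-\sum_{l<t}\frac{(g_l-g_{l+1})^2}{2\theta_l^2}\Big)\quad\text{on }\prod_{l<t}[-h_l,h_l].$$
The marginal density of $g_i$ factors as $\phi_i\psi_i$. Here $\psi_i$ integrates out the indices below $i$ and is even, and $\phi_i$ integrates out those above $i$.

We claim that $\phi_i(z)\ge\phi_i(-z)$ for $z\ge0$. This holds for $i=t-1$ because $h_t>0$. With $K_i$ the $\mathcal N(0,\theta_i^2)$ density, the induction step follows from
$$\phi_i(z)-\phi_i(-z)\propto\int_0^{h_{i+1}}[K_i(z-z')-K_i(z+z')]\,[\phi_{i+1}(z')-\phi_{i+1}(-z')]\,dz'.$$
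In particular, $\mathbb E_{\mathcal S}g_i\ge0$.

Set $\Lambda_{it}=\mathbb E_{\mathcal S}(g_{i+1}-g_i)/\theta_i^2$ and $\Lambda_{0t}=0$. Then $\mathbb E_{\mathcal S}R_{it}=-\theta_i\Lambda_{it}$. Integrating the $g_i$-derivative of the density over the box gives
$$\Lambda_{it}-\Lambda_{i-1,t}=(\phi_i\psi_i)(h_i)-(\phi_i\psi_i)(-h_i)\ge0.$$
Hence $h_t-\mathbb E_{\mathcal S}g_i=\sum_{l=i}^{t-1}\theta_l^2\Lambda_{lt}\ge(v_i-v_t)\Lambda_{it}$.

(iii) Equation (7) is a rearrangement of $R\beta=z$. The dependence claim follows from back substitution, $\beta_t=(z_t-\sum_{l>t}R_{tl}\beta_l)/D_t$. All these variables are bounded given $\mathcal S$. ∎

### C. Proof of Lemma 2

Let $u_t=r_t/\|r_t\|$ and $V_t=\operatorname{span}(y,\tilde a_1,\dots,\tilde a_{t-1})$. Before step $t$, we have revealed $V_t$ and the projections of all columns onto it. Suppose that the components of the unselected columns in $V_t^\perp$ are conditionally independent standard Gaussian vectors. This holds for $t=1$.

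The choice of $j_t$ uses only revealed quantities. Reveal the component $\chi_tz_t$ of $\tilde a_t$ in $V_t^\perp$, where $\|z_t\|=1$. Then $\chi_t^2$ is chi-squared with $n-t$ degrees of freedom, and $D_tq_t=b_tu_t+\chi_tz_t$. For $t<n$, it follows that
$$v_{t+1}=v_t\chi_t^2/D_t^2,\qquad u_{t+1}=(\chi_tu_t-b_tz_t)/D_t.$$
With $\Delta=s_{t+1}-s_t$, each remaining column satisfies
$$a_j^{\mathsf T}u_{t+1}=e^{-\Delta/2}a_j^{\mathsf T}u_t-\sqrt{1-e^{-\Delta}}\;a_j^{\mathsf T}z_t.$$
The variables $a_j^{\mathsf T}z_t$ are fresh i.i.d. standard Gaussians, so this is the OU transition over time $\Delta$. Revealing them preserves the induction hypothesis. The construction (9) has the same transitions by the strong Markov property. ∎

### D. Estimates Used in Both Regimes

Define
$$m_t=n-t+1,\qquad L_t=2\log(p/m_t),\qquad \mu_t^2=L_t/m_t.$$
Let $\omega=\sqrt{\log(n/\log p)}\to\infty$, $m_*=\lceil\omega\log p\rceil=o(n)$ and $n_*=n-m_*$. For an integer $\ell\ge0$, *level $\ell$* consists of the indices $t\le n_*$ with $n2^{-\ell-1}<m_t\le n2^{-\ell}$. The events in Lemmas 3 and 4 are $\mathcal S$-measurable.

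**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $L_0$ such that the following hold w.h.p., with $c,C$ independent of $\varepsilon$.*

*(i) $c\le b_t^2\le C\log p$ for all $t\le n$.*

*(ii) $D_t^2=(1+o(1))m_t$ and $s_{t+1}-s_t=(1+o(1))b_t^2/m_t$, uniformly in $t\le n_*$.*

*(iii) $b_t^2\ge(1-\varepsilon)L_t$ whenever $t\le n_*$ and $L_t\ge L_0$.*

*(iv) $s_t-s_i\ge c\sum_{l=i}^t\mu_l^2$ for $i<t\le n_*$, and $s_t\ge c\log(n/m_t)\log(p/m_t)$ for $t\le n_*+1$.*

Proof: For an independent OU process $Z$, let
$$\pi_t=\mathbb P\big(|Z(s_l)|<b_l\ \forall l\le t\mid\mathcal S\big),\qquad \pi_0=1.$$
Given $(j_l,b_l,\chi_l)_{l<t}$, the $p-t+1$ unselected paths are independent copies of $Z$, conditioned on $|Z(s_l)|<b_l$ for $l<t$. Thus $\pi_t/\pi_{t-1}$ is a continuous distribution function evaluated at the maximum of $p-t+1$ samples from it. The variables
$$E_t=(p-t+1)\log(\pi_{t-1}/\pi_t)$$
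are therefore i.i.d. standard exponentials. W.h.p., $\min_tE_t\ge n^{-2}$ and $\sum_{l>i}E_l\le2m_i$ for all $0\le i\le n_*$.

On this event, $1-2\bar\Phi(b_t)\ge\pi_n\ge c$ and $2\bar\Phi(b_t)\ge\pi_{t-1}-\pi_t\ge cp^{-3}$. This proves (i). Claim (ii) follows from (9), (i) and chi-squared concentration, since $m_t\ge\omega\log p$.

A Gaussian of given variance is least likely to leave a symmetric interval when it is centered. Hence, for $0\le i<t\le n_*$ and with $s_0=-\infty$,
$$2\bar\Phi\Big(\frac{b_t}{\sqrt{1-e^{s_i-s_t}}}\Big)\le1-\frac{\pi_t}{\pi_i}\le\frac{Cm_i}{p}.\tag{15}$$
Choose $i$ with $m_i=\min\{n+1,\lceil m_te^{\varepsilon L_t/8}\rceil\}$. The right side of (15) is at most $Ce^{-(1-\varepsilon/4)L_t/2}$. Either $i=0$, or (i) and (ii) give $s_t-s_i\ge c\varepsilon L_t$. This proves (iii) for large $L_0$.

By (i) and (iii) with $\varepsilon=1/2$, we have $b_t^2\ge cL_t$ for all $t\le n_*$. Summing (ii), and using $\mu_t\le C\mu_{t-1}$, proves (iv). ∎

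From now on, $B$ and $G$ are restricted to indices at most $n_*$.

**Lemma 4.** *W.h.p., $\|(I-B)^{-1}\|\le C$. If $\gamma=\infty$, then $\|B\|\to0$ in probability. If $\gamma<\infty$ and $\bar\alpha<1$ is fixed, then w.h.p. $s_t\le C_{\bar\alpha}$ for $t\le\bar\alpha n$, and*
$$\|B_{II}\|\le C_{\bar\alpha}(|I|/n)^{1/8}\quad\text{for all intervals }I\subset[1,\bar\alpha n].\tag{16}$$

Proof: *Step 1: A bound on the entries.* For $s<s'$, define
$$Y_j(s,s')=\frac{Z_j(s)-e^{-(s'-s)/2}Z_j(s')}{(1-e^{-(s'-s)})^{1/3}},\qquad H_t=\mathbb E_{\mathcal S}\max_{i<t}|Y_{j_t}(s_i,s_t)|,$$
with $H_1=0$. Write $u=s_t-s_i$. By (3) and (6),
$$B_{it}\le\frac{b_i}{D_i^2}\min\Big\{\frac{H_t}{(1-e^{-u})^{2/3}},\ \frac{b_te^{-u/2}}{1-e^{-u}}\Big\}.$$
Put $F_t=b_t/\sqrt{L_t}$ and $F'_t=H_t/\sqrt{L_t}$. Since $m_t\le m_i$, for every $K\ge1$ we obtain
$$0\le B_{it}\le C\mu_i\mu_tF_i\Big[F'_t\,(1+u^{-2/3})\mathbf 1_{u\le K}+F_t\,e^{-K/4}e^{-u/4}\Big].\tag{17}$$

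*Step 2: A bound on the norm.* For a nonnegative sequence $F$, let
$$\|F\|_*=\inf\Big\{c_0+\big(\textstyle\sum_t\mu_t^2\zeta_t^8\big)^{1/8}:\ F_t\le c_0+\zeta_t,\ \ c_0,\zeta_t\ge0\Big\}.$$
Place consecutive intervals of lengths $\mu_t^2$ on the real line. Map a vector $z$ isometrically to the function that equals $z_t/\mu_t$ on interval $t$.

By Lemma 3(iv), $u$ is at least $c$ times the distance between any point of interval $i$ and any point of interval $t$. Both kernels in (17) are nonincreasing in $u$ and lie in $L^1\cap L^{4/3}$. So each term of (17) is dominated by a convolution placed between two multiplication operators. Hölder's and Young's inequalities, with convolution exponents $1$, $8/7$ and $4/3$, give for every interval $I$
$$\|B_{II}\|\le C\|F\mathbf 1_I\|_*\Big(K\|F'\mathbf 1_I\|_*+e^{-K/4}\|F\mathbf 1_I\|_*\Big).\tag{18}$$

*Step 3: Levels with large $L_t$.* For $\Theta\ge2$, define
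$$U_j(\Theta)=\sup_{0\le s<s'\le\Theta}\big(Z_j(s')^2+Y_j(s,s')^2\big)^{1/2}.$$
The variables $Z_j(s')$ and $Y_j(s,s')$ are independent, with variances at most one, so fact (b) applies. Moreover, $U_j(\Theta)$ is at most a constant times the largest $\frac13$-Hölder norm of $Z_j$ over $O(\Theta)$ windows of length two. These norms are identically distributed and sub-Gaussian. Hence $\mathbb EU_j(\Theta)\le C\sqrt{\log\Theta}$.

Fix $\varepsilon\in(0,1)$ and take $L_0$ large, depending on $\varepsilon$. Consider a nonempty level $\ell$ with $m=n2^{-\ell}$ and $L=2\log(p/m)\ge L_0$. Put
$$X_j=\big(U_j(L^3)^2-(1+\varepsilon)L\big)_+,\qquad \xi_t=\mathbb E_{\mathcal S}X_{j_t}.$$
By (b), $\mathbb EX_j^4$ and $\mathbb EX_j^8$ are at most $e^{-L/2}=m/p$. Thus $\mathbb E_{\mathcal S}\sum_jX_j^4$ has mean and variance at most $m$. By the Chebyshev and Jensen inequalities,
$$\sum_t\xi_t^4\le2m\tag{19}$$
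with probability at least $1-1/m$. The failure probabilities sum to at most $2/m_*$ over the levels.

As long as $s_t\le L^3$, we have $b_t^2\le(1+\varepsilon)L+\xi_t\le2L+1+\xi_t^4$. For $t$ up to the end of level $\ell$, Lemma 3(ii) and (19) then give
$$s_{t+1}\le2\sum_{l\le t}b_l^2/m_l\le CL^2<L^3.$$
By induction, $s_t\le L^3$ throughout this range.

On level $\ell$ itself, $b_t^2\ge(1-\varepsilon)L$. The definition of $U_j$ therefore yields
$$b_t^2\le2L+\xi_t,\qquad H_t^2\le2\varepsilon L+\xi_t.$$
By (19), the sum of $\mu_t^2(\xi_t/L)^4$ over the level is at most $CL^{-3}$. Let $\mathcal T$ be the union of the levels with $L\ge L_0$. Consecutive values of $L$ differ by $2\log2$, so
$$\|F\mathbf 1_{\mathcal T}\|_*\le C,\qquad \|F'\mathbf 1_{\mathcal T}\|_*\le C(\sqrt\varepsilon+L_0^{-1/4}).$$
By (18), we can make $\|B_{\mathcal T\mathcal T}\|$ arbitrarily small by choosing $K$, then $\varepsilon$, then $L_0$. If $\gamma=\infty$, then $\mathcal T=[1,n_*]$ for large $n$, and the proof is complete.

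*Step 4: Finite $\gamma$.* Fix $\bar\alpha<1$. Step 3, applied to a fixed level beyond $\bar\alpha n$, gives $s_t\le\Theta$ for $t\le\bar\alpha n$, with $\Theta$ constant. In this range, $L_t$ and $n\mu_t^2$ are bounded above and below by positive constants. By Chebyshev's inequality, w.h.p.
$$\frac1n\sum_{t\le\bar\alpha n}(b_t^{16}+H_t^{16})\le\frac2n\,\mathbb E_{\mathcal S}\sum_jU_j(\Theta)^{16}\le C_{\bar\alpha}.\tag{20}$$
By Cauchy–Schwarz, $\|F\mathbf 1_I\|_*$ and $\|F'\mathbf 1_I\|_*$ are at most $C_{\bar\alpha}(|I|/n)^{1/16}$. Then (18) with $K=1$ gives (16).

Finally, fix $\mathcal T$ with $\|B_{\mathcal T\mathcal T}\|\le1/2$. Its complement lies in $[1,\bar\alpha n]$ for some $\bar\alpha<1$. Hence $\|F\|_*$, $\|F'\|_*$ and, by (18), $\|B\|$ are bounded. By (16), the triangular matrix $B$ can be partitioned so that it has a bounded number of diagonal blocks, each of norm at most $1/2$. Block back substitution bounds $\|(I-B)^{-1}\|$. ∎

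**Lemma 5.** *There is a continuous function $\Psi$ on $[0,\infty)$, with $\Psi(s)\to0$ as $s\to\infty$, such that w.h.p.*
$$\mathbb E_{\mathcal S}\|\beta^k-\beta^{k'}\|^2\le\Psi(s_{k'+1})\qquad\text{for all }0\le k'\le k\le n_*.$$
*Moreover, $\max_{k>n_*}\|\beta^k-\beta^{n_*}\|\to0$ in probability.*

Proof: Let $z$ be $\mathcal S$-measurable and supported on $[1,n_*]$. Put $\beta=R^{-1}z$ and $\bar W_i=\sum_{l\ge i}\mathbb E_{\mathcal S}\beta_l^2$. The matrix $G$ is upper triangular, and its column $l$ has squared norm at most $C/m_l$. The vector $N_t$ is supported on $[1,t)$ and has covariance at most $I$, by (a). Hence (7) gives
$$\bar W_i\le C\sum_{l\ge i}\frac{z_l^2}{m_l}+C\sum_{t>i}\mathbb E_{\mathcal S}\beta_t^2\sum_{l=i}^{t-1}\frac1{m_l}=C\sum_{l\ge i}\frac{z_l^2+\bar W_{l+1}}{m_l}.$$
The discrete Gronwall inequality yields
$$\mathbb E_{\mathcal S}\|R^{-1}z\|^2\le\frac Cn\sum_l(n/m_l)^Cz_l^2.\tag{21}$$
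Take $z=\theta\mathbf 1_{(k',k]}$. By Lemma 3(iv), the sum of $z_l^2/n$ over level $\ell$ is at most $\min\{e^{-s_{k'+1}},e^{-c\ell^2}\}$. The first claim follows with
$$\Psi(s)=C\sum_{\ell\ge0}2^{C\ell}\min\{e^{-s},e^{-c\ell^2}\}.$$

Now let $k>n_*$. The inner product of $A\hat x^k=y-r_{k+1}$ with $r_i$, for $i\le k$, gives $\sum_{t\ge i}\beta_t^kg_{it}=v_i-v_{k+1}$. By (4),
$$|\beta_i^k|\le\sqrt{v_i}/b_i+\sum_{t>i}|\beta_t^k|.$$
We have $\log(n/m_*)\ge\omega^2/2$ and $\log(p/m_*)\ge\frac12\log p$ for large $n$. Lemma 3 therefore gives
$$\sum_{t>n_*}|\beta_t^k|\le C2^{m_*}\sqrt{v_{n_*+1}}\le p^{C\omega-c\omega^2}.$$
Split $R$ into blocks at $n_*$. The first $n_*$ entries of $\beta^k-\beta^{n_*}$ equal $-R_{11}^{-1}R_{12}(\beta^k_t)_{t>n_*}$. W.h.p., $\|R_{11}^{-1}\|_F\le n^C$ by (21), and $\|R_{12}\|\le2n$. Since $\omega\to\infty$, the second claim follows. ∎

### E. Proof of Theorem 2

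Let $k'=\min\{k,\lfloor n/\sqrt{L_1}\rfloor\}$, so that $k'=o(n)$. Since $\|B\|\to0$,
$$\|\mathbb E_{\mathcal S}\beta^{k'}\|^2=(1+o(1))\sum_{t\le k'}\frac{\theta_t^2}{D_t^2}=1-\frac{v_{k'+1}}n+o(1).$$
By (7), fact (a) and Lemma 5,
$$\mathbb E_{\mathcal S}\|\beta^{k'}-\mathbb E_{\mathcal S}\beta^{k'}\|^2\le C\Psi(0)\,k'/n\to0.$$
This proves (10) for $k'$.

If $k>k'$, then $s_{k'+1}\ge c\sqrt{L_1}\to\infty$ by Lemma 3(iv). Both training errors then vanish, and $\|\beta^k-\beta^{k'}\|\to0$ in probability by Lemma 5. ∎

### F. Proof of Theorem 3

*Step 1: Two properties of hitting times.* Let $b$ be any lower semicontinuous boundary, and let $\tau^+=\inf\{s:|Z(s)|>b(s)\}$.

First, $\tau=\tau^+$ almost surely. If $\tau<q<\tau^+$ for a rational $q$, then one of the two quantities $\sup_{s\le q}(\pm Z(s)-b(s))$ equals zero. Condition on the process $Z(s)-e^{-s/2}Z(0)$, which is independent of $Z(0)$. Each supremum is then either $-\infty$ or strictly monotone in $Z(0)$. So it equals zero with probability zero.

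Second, if $\tau$ has no finite atoms, then $|Z(\tau)|=b(\tau)$ almost surely on $\{\tau<\infty\}$. Indeed, $|Z(\tau)|>b(\tau)$ with $\tau>0$ implies $b(\tau)<\liminf_{s\uparrow\tau}b(s)$. Each such time is isolated from the left in $\{b<q\}$ for some rational $q$. There are only countably many such times.

*Step 2: Uniqueness.* Let $b,\tilde b$ be admissible, with hitting times $\tau,\tilde\tau$ and functions $\alpha,\tilde\alpha$. Since $\mathbb P(|Z(s)|<b(s))\ge1-1/\gamma$, both boundaries exceed some $b_{\min}>0$. By (11), $b^2\,d\alpha=(1-\alpha)\,ds$, and likewise for $\tilde b$.

Choose a smooth $\phi\ge c$ with $\phi(z)=z^2$ for $|z|\ge b_{\min}$. Then the OU generator satisfies $\frac12(\phi''-z\phi')\le C\phi$. Put
$$\Delta(s)=\mathbb E[\phi(Z(s));\ \tau\wedge\tilde\tau\le s<\tau\vee\tilde\tau].$$
Dynkin's formula between the times $\tau\wedge\tilde\tau\wedge s$ and $(\tau\vee\tilde\tau)\wedge s$ gives $\Delta(s)\le C\int_0^s\Delta+J+\tilde J$. Here
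$$J=\mathbb E[b(\tau)^2;\ \tau<\tilde\tau,\ \tau\le s]-\mathbb E[\tilde b(\tilde\tau)^2;\ \tau<\tilde\tau\le s],$$
and $\tilde J$ is defined with the roles exchanged.

Let $O=\{u\le s:b(u)<\tilde b(u)\}$. By Step 1, almost surely, the event $\{\tau<\tilde\tau,\ \tau\le s\}$ implies $\tau\in O$. Likewise, $\tilde\tau\in O$ implies $\tau<\tilde\tau\le s$. Therefore
$$\gamma J\le\int_Ob^2\,d\alpha-\int_O\tilde b^2\,d\tilde\alpha=\int_O(\tilde\alpha-\alpha)\,du\le C\int_0^s\Delta.$$
The same bound holds for $\tilde J$. Gronwall's inequality gives $\Delta=0$. Thus $\tau=\tilde\tau$ almost surely, and $b=\tilde b$ almost everywhere by (11).

*Step 3: Existence and convergence.* Use one sequence $Z_1,Z_2,\dots$ for all $n$. Almost surely, its empirical law converges weakly to the law of $Z$. The empirical moments of $\sup_{s\le\Theta}|Z_j(s)|$ also converge. Every subsequence has a further subsequence along which, almost surely, the events of Lemmas 3 and 4 hold eventually. Fix such an outcome.

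Let $\Gamma_n=\{(s_t,z):t\le n,\ z\ge b_t\}$. For a continuous path $z$, let $\tau_n(z)$ be the first time that $(s,|z(s)|)\in\Gamma_n$. Then $\tau_n(Z_{j_t})=s_t$, and $\tau_n(Z_j)=\infty$ for unselected $j$.

By (d), a subsequence of $\Gamma_n$ converges. Its limit is closed and upward closed in $z$, so it is the epigraph of a lower semicontinuous $b\ge c$. If $z_n\to z$ locally uniformly, the two properties in (d) give
$$\tau(z)\le\liminf\tau_n(z_n)\le\limsup\tau_n(z_n)\le\tau^+(z).$$
By Step 1 and the extended continuous mapping theorem,
$$\frac1p\sum_{j\le p}\delta_{(Z_j,\tau_n(Z_j))}\ \Rightarrow\ \operatorname{Law}(Z,\tau).\tag{22}$$

Hence $\#\{t:s_t\le s\}/n\to\alpha(s):=\gamma\mathbb P(\tau\le s)$ at continuity points. By Lemma 3, $\alpha$ is Lipschitz, $\alpha(0)=0$, and $\alpha(s)<1$ for finite $s$. By the bound on $s_t$ in Lemma 4, $\alpha(s)\to1$ as $s\to\infty$.

Sum the identity $(s_{t+1}-s_t)m_t/n=(1+o(1))b_t^2/n$ over $s_t\le s$. Using (22) and Step 1, we obtain
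$$\int_0^s(1-\alpha)\,du=\gamma\,\mathbb E[Z(\tau)^2;\tau\le s]=\int_0^sb^2\,d\alpha.$$
So $\alpha$ is strictly increasing, $b$ is finite almost everywhere, and (11) holds. This proves (i).

By Step 2, the limit in (22) does not depend on the outcome or the subsequence. Thus (22) holds in probability along the full sequence. If $k/n\to\alpha(S)$, then $s_{k+1}\to S$, which gives the training error in (13).

*Step 4: The conditional mean.* Restrict all matrices to indices at most $k$. Regard vectors as step functions of $t/n$ in $L^2[0,1]$, extended by zero. Identify functions of $s$ with functions of $\alpha(s)$.

By (22), the step function $(b_t)$ converges weakly to $b\mathbf 1_{[0,S]}$, and its norm converges. So it converges in $L^2$. Put $f_n=\sqrt n\,\mathbb E_{\mathcal S}\beta^k$. Then
$$(I-B)f_n=d_n,\qquad d_n(t):=\frac{\sqrt n\,\theta_t}{D_t}\ \longrightarrow\ d:=\frac{e^{-s/2}\,b}{1-\alpha}\,\mathbf 1_{[0,S]}\quad\text{in }L^2.\tag{23}$$
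As before, we pass to subsequences along which countably many convergences in probability hold almost surely.

We first show that $Bz_n$ is precompact in $L^2$ whenever $z_n$ is bounded. Partition $[1,k]$ into intervals of length about $\eta n$. Write $B=B'+B''$, where $B'$ keeps the entries whose indices lie in the same or adjacent intervals. By (16) and nonnegativity, $\|B'\|\le C\eta^{1/8}$.

For the entries of $B''$ we have $v_i-v_t\ge c_\eta n$, so (6) gives $\Lambda_{it}\le C_\eta b_t/\sqrt n$. Now
$$(B''z_n)(i)=d_n(i)\cdot n^{-1/2}\sum_t\Lambda_{it}z_n(t),$$
where the range of $t$ depends only on the interval containing $i$. By (6), on each interval the second factor is a difference of two nondecreasing functions of $i$, both bounded by $C_\eta$. Helly's selection theorem and (23) show that $B''z_n$ is precompact. Letting $\eta\to0$ proves the claim.

The same splitting gives $B''_{it}\le C_\eta b_ib_t/n$. With Lemma 3(i), this implies
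$$\|B\|_F=o(\sqrt n),\qquad \max_t\|B_{\cdot t}\|=o(1).\tag{24}$$

Next, let $\mathcal Vf(s)$ denote the left side of (12). By (4), for every vector $z$,
$$\frac1n\sum_{l=i}^ke^{-s_l/2}b_l\,[(I-B)z]_l=e^{-s_i/2}\,\frac1n\sum_{t=i}^kz_t\,\mathbb E_{\mathcal S}\tilde Z_t(s_i).\tag{25}$$
If $i/n\to\alpha(s)$ and $z_n\to z$ in $L^2$, the right side tends to $e^{-s/2}\mathcal Vz(s)$. For samples of a fixed continuous $z$, this follows from (22). The average without $\mathbb E_{\mathcal S}$ converges in $L^1$ on the $\mathcal S$-measurable event $\{s_k\le S+1\}$, by uniform integrability, and so does its conditional expectation. The general case follows by density and the second inequality in (20).

Combining this with precompactness, $z_n\to z$ implies that $(I-B)z_n$ converges in $L^2$. Its limit is the unique $\psi$ satisfying
$$\int_s^Se^{-u/2}b(u)\psi(u)\,d\alpha(u)=e^{-s/2}\,\mathcal Vz(s)\qquad\forall s\le S.\tag{26}$$

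By Lemma 4, $f_n$ is bounded, so $f_n=d_n+Bf_n$ is precompact. For $\psi=d$, the left side of (26) equals $e^{-s}-e^{-S}$. Hence every limit point of $f_n$ solves (12).

If $\mathcal Vz=0$, take step functions $z_n\to z$. Then $(I-B)z_n\to0$, and Lemma 4 gives $z=0$. Thus (12) has a unique solution $f_S$, and $f_n\to f_S$ in probability. Since $B\ge0$ entrywise, also $f_S\ge d$.

*Step 5: The fluctuations.* Write $\beta=\beta^k$ and $\bar\beta=\mathbb E_{\mathcal S}\beta$. Let $P_i$ be the projection onto the coordinates from $i$ on, and let $W_i=\|P_i\beta\|^2$.

By Lemma 4 and (24), $\|G\|=O(n^{-1/2})$ and $\|G-D^{-1}\|_F=o(1)$. The conditional covariance $C_t$ of $N_t$ is at most the identity on $[1,t)$. Since $\mathbb E\max_j|\|a_j\|^2-n|=o(n)$, we have, uniformly in $t$,
$$\operatorname{tr}C_t=\mathbb E_{\mathcal S}\|\tilde a_t\|^2-D_t^2-\|DB_{\cdot t}\|^2=t-1+o(n).$$
Therefore, uniformly in $i$ and $t$,
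$$\mathbb E_{\mathcal S}\|P_iGN_t\|^2=\sum_{i\le l<t}\frac1{m_l}+o(1).\tag{27}$$

Expand $W_i$ using (7), and recall that $\mathbb E_{\mathcal S}\|\beta\|^2\le\Psi(0)$. Three terms are $O(n^{-1/2})$ in conditional $L^1$, uniformly in $i$:

- The linear term has conditional variance at most $4\|G\|^2\|\bar\beta\|^2\,\mathbb E_{\mathcal S}\|\beta\|^2$.
- The off-diagonal quadratic terms form a martingale. Its predictable variation is at most $4\|G\|^2\|\beta\|^2\max_t\|\sum_{l>t}\beta_lP_iGN_l\|^2$. Apply (c), Cauchy–Schwarz and Doob's inequality.
- The diagonal fluctuation is $\sum_t\beta_t^2(\|P_iGN_t\|^2-\mathbb E_{\mathcal S}\|P_iGN_t\|^2)$. Each bracket is conditionally independent of $\beta_t$ and has variance $O(1/n)$, by (a).

With (27), we obtain
$$W_i=\sum_{l\ge i}\bar\beta_l^2+\sum_{l=i}^k\frac{W_{l+1}}{m_l}+\delta_i,\qquad \max_i\mathbb E_{\mathcal S}|\delta_i|=o(1).$$
Without the errors, this is the recursion $W_i=\bar\beta_i^2+(1+1/m_i)W_{i+1}$. Since $\sum_{l\le k}1/m_l$ is bounded, Gronwall's inequality gives, in probability,
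$$W_1=\sum_{t\le k}\frac{n+1}{m_t+1}\,\bar\beta_t^2+o(1)\ \longrightarrow\ \int_0^S\frac{f_S^2\,d\alpha}{1-\alpha}=\mathcal E_\gamma(S).$$
This proves (ii).

*Step 6: Interpolation.* By (ii) and Lemma 5,
$$\big(\sqrt{\mathcal E_\gamma(S')}-\sqrt{\mathcal E_\gamma(S)}\big)^2\le\Psi(S)\qquad\text{for }S'>S.$$
Hence $\mathcal E_\gamma(\infty)$ exists and is finite. If $k/n\to1$, compare $\beta^k$ with $\beta^{\lfloor\alpha(S)n\rfloor}$ using Lemma 5 and Markov's inequality, and then let $S\to\infty$. This gives the convergence in (iii). The lower bound in (14) follows from $f_S\ge d$.

Finally, let $\gamma_j\to\infty$. Choose $n_j$ so large that, with $p_j=\lceil\gamma_jn_j\rceil$, we have $\log p_j\le n_j/j$ and $|\|\beta^{n_j}\|^2-\mathcal E_{\gamma_j}(\infty)|\le1/j$ with probability at least $1/2$. Theorem 2 then gives $\mathcal E_{\gamma_j}(\infty)\to1$. ∎

### G. Proof of Corollary 1

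We first show that OMP selects $T$ in its first $|T|$ steps, using the argument of [2]. W.h.p., the eigenvalues of $A_T^{\mathsf T}A_T$ lie in $[n/2,2n]$. Also, the least-squares estimate $\bar x$ on $T$ satisfies $\min_{j\in T}|\bar x_j|\ge\frac12\min_{j\in T}|x_j|$.

Run OMP on the columns in $T$ only. Its residuals are independent of the other columns. So w.h.p. $|a_j^{\mathsf T}r_t|^2\le6\|r_t\|^2\log p$ for all $j\notin T$ and $t\le|T|$.

Let $U$ be the unselected part of $T$ at step $t$, and let $P$ project out the selected columns. Then
$$r_t=PA_U\bar x_U+(y-A_T\bar x).$$
The second term is orthogonal to $A_T$, and w.h.p. its squared norm is at most $2n\sigma^2$. The Schur complement $A_U^{\mathsf T}PA_U$ has eigenvalues in $[n/2,2n]$. Hence
$$\max_{j\in U}\frac{|a_j^{\mathsf T}r_t|^2}{\|r_t\|^2}\ge\frac{n\|\bar x_U\|^2}{8|U|(\|\bar x_U\|^2+\sigma^2)}\ge\frac n{16}\min\Big\{\frac1{|T|},\ \min_{j\in T}\frac{\bar x_j^2}{\sigma^2}\Big\}.$$
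This exceeds $6\log p$ for large $n$. Thus OMP agrees w.h.p. with the procedure that is forced to select $T$ first.

After projecting out $A_T$, that procedure is exactly OMP on pure noise, with $n-|T|$ observations and $p-|T|$ features. So Theorems 2 and 3 apply to $\hat x_{T^c}$ and to the training error.

On $T$, the error is $A_T^+(w-A_{T^c}\hat x_{T^c})$, where $A_T^+$ is the pseudoinverse. Given $A_T$, the components of $w$ and $A_{T^c}$ in the span of $A_T$ are independent of $\hat x_{T^c}$. The conditional mean square of this error is therefore $(\sigma^2+\|\hat x_{T^c}\|^2)\|A_T^+\|_F^2$. It tends to zero because $\|A_T^+\|_F^2\le2|T|/n$. ∎
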